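\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks

\begin{document}
\title{Second-Order Exponents in Cascaded Hypothesis Testing with Positive Sources and Binding Expected Rate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter, a relay and a receiver observe finite-alphabet sources that form a Markov chain, and the last two test against independence under expected rate constraints. Hamad, Wigger and Sarkiss found the limiting region of type-II error exponents. We determine how the exponents at blocklength $n$ approach this region when the joint pmf is positive and all rate constraints are binding. For two hops and arbitrary type-I error thresholds, apart from one degenerate configuration, the best positively weighted sum of the exponents falls short of its limit by $(\Gamma+o(1))\sqrt{\ln n/n}$, where $\Gamma>0$ is a single-letter quantity. For equal thresholds and any number of hops, we also obtain the exact term of order $n^{-1/2}$. In the second-order term, each decision center pays only for the dispersion of its own incoming hop, because a relay can adapt its rate to the evidence gathered so far. The converse rests on a single-letterization of the log-likelihood ratio that holds with high probability rather than in expectation.
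\end{abstract}

\begin{IEEEkeywords}
Distributed hypothesis testing, multi-hop networks, expected rate constraints, variable-length coding, second-order asymptotics.
\end{IEEEkeywords}

\section{Introduction}

Sensors in a large network often reach a remote decision center only through their neighbors. Each terminal on the route may then have to choose between a normal situation $\cH=0$ and an alarm $\cH=1$, using its own $n$ observations and a short message. The probability of a missed alarm (type-II error) should decay as fast as possible, while that of a false alarm (type-I error) must stay below a threshold.

For testing against independence under \emph{maximum} rate constraints, the optimal exponents were found in \cite{AC} for one hop and in \cite{SWW,CZT} for two hops. Salehkalaibar and Wigger \cite{SW} constrained the \emph{expected} message length instead. Their transmitter stays almost silent on an event whose probability equals the type-I threshold $\epsilon$, which multiplies the usable rate by $1/(1-\epsilon)$. Hamad, Wigger and Sarkiss \cite[Theorem~1]{HWS21} characterized the two-hop exponents region for thresholds with $\epsilon_1+\epsilon_2\le1$, and showed that unequal thresholds create a tradeoff between the relay and the receiver. In \cite{HWS23} they simplified this region, removed the restriction on the thresholds, and treated $K$ hops.

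These results describe only the limit $n\to\infty$. For one hop and a maximum rate constraint, a converse with an $O(n^{-1/2})$ correction is given in \cite{LHV}; see also the dispersion bound in \cite{Liu}. Constraints that hold on average are known to behave differently in several point-to-point problems. A back-off of order $\sqrt{\ln n/n}$ arises in channel coding under a long-term power constraint \cite{YCDP}. Closest to our work, Liu, Heidari Advary and Li \cite{LAL} proved \emph{achievability} bounds of this order for variable-length noisy source coding and oblivious relaying, with the same conditional variance that we use below. In variable-length compression, discarding the most expensive source sequences gives a gain of order $n^{-1/2}$ \cite{KPV}. We know of no published second-order characterization for distributed testing under expected rate constraints, even over one hop.

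In this paper, we refine the characterizations of \cite{HWS21,HWS23} for positive joint pmfs and binding rate constraints. Theorem~\ref{thm:two} gives the exact second-order term for two hops and arbitrary thresholds, outside one degenerate configuration. Theorem~\ref{thm:K} gives the exact second- and third-order terms for $K$ hops and equal thresholds. In the schemes of \cite{HWS21,HWS23}, the transmitter selects the rates of all links. In ours, each relay adjusts its rate so as to cancel the fluctuation of the evidence accumulated upstream. For the converse, we bound the log-likelihood ratio of an arbitrary code by a sum of conditionally independent terms, to which the Berry--Esseen theorem applies.

\textit{Notation:} Logarithms are natural and rates are in nats. We write $P$ and $Q$ for the laws under $\cH=0$ and $\cH=1$, and $\E$ for expectation under $P$. The information density is $\imath(\cdot\,;\cdot)$, and $\Phi,\varphi$ are the standard Gaussian cdf and density. Constants $C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is large and
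\[
\tau=\sqrt{\frac{\ln n}{n}},\qquad \delta=\frac{\ln n}{\sqrt n},\qquad a_n=\frac{\sqrt n}{(\ln n)^{1/4}}.
\]

\section{System Model}

Terminal $k\in\{0,\dots,K\}$ observes a sequence $Y_k^n$ over a finite alphabet $\mathcal Y_k$. The observations are i.i.d.\ in time, with law
\begin{align*}
&\text{under }\cH=0:\quad P_{Y_0}W_1\cdots W_K,\qquad W_k=P_{Y_k|Y_{k-1}};\\
&\text{under }\cH=1:\quad P_{Y_0}P_{Y_1}\cdots P_{Y_K}.
\end{align*}
The setup of \cite{HWS21} is $K=2$ with $(Y_0,Y_1,Y_2)=(X,Y,Z)$. \emph{We assume throughout that all entries of $P_{Y_0},W_1,\dots,W_K$ are positive and that $I_k:=I(Y_{k-1};Y_k)>0$.} Let $\cF_k$ be the $\sigma$-field generated by $Y_0^n,\dots,Y_k^n$.

Terminal $k-1$ sends terminal $k$ a bit-string $\M_k$, which is a function of $(\M_{k-1},Y_{k-1}^n)$; the string $\M_0$ is empty. Its length in nats is $L_k=\mathrm{len}(\M_k)\ln2$. Terminal $k\ge1$ forms a guess $\hat\cH_k$ from $(\M_k,Y_k^n)$, with error probabilities
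\[
\alpha_{k,n}=P[\hat\cH_k=1],\qquad \beta_{k,n}=Q[\hat\cH_k=0].
\]

\begin{definition}
Fix rates $R_k>0$, thresholds $\epsilon_k\in(0,1)$ and weights $w_k>0$, and put $p_k=1-\epsilon_k$. A code is \emph{admissible} if $\E L_k\le nR_k$ and $\alpha_{k,n}\le\epsilon_k$ for all $k$. The optimal weighted exponent at blocklength $n$ is
\[
\Theta_n=\max_{\text{admissible codes}}\ \sum_{k=1}^K\frac{w_k}{n}\ln\frac1{\beta_{k,n}}.
\]
\end{definition}

\section{Main Results}

We first define the single-letter quantities of a hop. When only hop $k$ is involved, we drop its index and write $X=Y_{k-1}$, $Y=Y_k$. Let $\cC$ be the set of all triples
\[
\big(I(U;X),\ I(U;Y),\ \E\,\Var[\imath(U;Y)\mid U,X]\big),\qquad U\to X\to Y .
\]
For a pmf $q$ on $\mathcal X$, put $\ell_q(y)=\ln\big(qW(y)/P_Y(y)\big)$, $W\ell_q(x)=\sum_yW(y|x)\ell_q(y)$ and
\[
f(q)=\Big(D(q\|P_X),\ D(qW\|P_Y),\ \sum_xq(x)\Var_{W(\cdot|x)}[\ell_q]\Big).
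\]
By positivity, one constant $B$ bounds $|\ell_q|$ for all $q$ and all hops. As in \cite{WW}, we identify $U$ with its random posterior $q=P_{X|U}$. Then $\cC=\{\E f(q):\E q=P_X\}$. By Carath\'eodory's theorem this set is compact and convex, and finite alphabets for $U$ suffice.

The Ahlswede--Csisz\'ar exponent is the concave function $\eta(r)=\max\{I(U;Y):I(U;X)\le r\}$. Let $\bar R$ be the smallest rate with $\eta(\bar R)=I$, and let $\rho:[0,I]\to[0,\bar R]$ be the inverse of $\eta$. We extend $\rho$ to a convex function on $\mathbb R$ by setting it to $0$ on $(-\infty,0)$ and to $+\infty$ on $(I,\infty)$. The symbol $\rho'(0)$ denotes the right derivative. The \emph{dispersion} of the hop at exponent $e$ is
\[
V(e)=\min\{v:(\rho(e),e,v)\in\cC\}.
\]

\begin{lemma}\label{lem:hop}
Every hop has the following properties.
\begin{itemize}
\item[(a)] $\rho$ is continuously differentiable on $[0,I)$, $\rho'\ge1$, and $\rho'(e)\to\infty$ as $e\uparrow I$.
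\item[(b)] A triple $(r,e,v)\in\cC$ has $v=0$ if and only if $e=0$.
\item[(c)] Let $0<e^*<I$, $r^*=\rho(e^*)$ and $\kappa=1/\rho'(e^*)$. The function
\begin{equation}\label{eq:g}
g(x)=\E[\imath(U;Y)-\kappa\,\imath(U;X)\mid X=x]
\end{equation}
is the same for all $U$ with $I(U;X)=r^*$ and $I(U;Y)=e^*$. For every pmf $q$,
\begin{equation}\label{eq:dual}
\sum_xP_X(x)\exp\Big(\frac{W\ell_q(x)-g(x)}{\kappa}\Big)\le1 .
\end{equation}
\item[(d)] For $e^*,r^*$ as in (c), there are $C>0$ and $a\in(0,1]$ such that all $(r,e,v)\in\cC$ satisfy $\sqrt v\ge\sqrt{V(e^*)}-C(|r-r^*|+|e-e^*|)^a$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:hop}.\end{IEEEproof}

\subsection{Two hops with arbitrary thresholds}

\begin{definition}
An \emph{allocation} consists of a pair $\theta\in[0,\infty)^2$, a random set $\cI\subseteq\{1,2\}$ and random variables $e_k\in[0,I_k]$ such that, for $k=1,2$,
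\[
P[k\in\cI]\ge p_k,\qquad \E\rho_k(e_k)\le R_k,\qquad \theta_k\le\sum_{j\le k}e_j\ \text{ a.s.\ on }\{k\in\cI\}.
\]
It is \emph{nested} if $P[k\in\cI]=p_k$ for both $k$ and $P[\cI=\{1,2\}]=\min\{p_1,p_2\}$. Let $\Theta^*=\Theta^*(R_1,R_2)$ be the maximum of $w\cdot\theta$ over nested allocations. An allocation is \emph{optimal} if $w\cdot\theta\ge\Theta^*$.
\end{definition}

Here $\cI$ lists the terminals that attempt a decision, and $e_k$ is the exponent gained on hop $k$. By Jensen's inequality, $(e_1,e_2)$ may be taken to be a function of $\cI$ when computing $\Theta^*$. So $\Theta^*$ is the value of a finite convex program and is concave in the rates. In this language, \cite[Theorem~2]{HWS23} states that the exponents region $\mathcal E^*$ of \cite{HWS21} consists of the pairs $\theta$ of nested allocations. We make two assumptions.
\begin{itemize}
\item[(A1)] Both links are \emph{binding}: increasing $R_1$ alone, or $R_2$ alone, strictly increases $\Theta^*$.
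\item[(A2)] If $\epsilon_1>\epsilon_2$, then either some $\eta_k$ is strictly concave on $[0,\bar R_k]$, or no maximizer of $w\cdot\theta$ over $\mathcal E^*$ has $\theta_1=\theta_2$.
\end{itemize}
By concavity, (A1) says that removing either rate constraint would help. For $\epsilon_1\le\epsilon_2$, it holds for all weights when $R_k<p_k\bar R_k$, $k=1,2$. For $\epsilon_1>\epsilon_2$ and $R_k<p_2\bar R_k$, $k=1,2$, it holds at $w=(0,1)$, and thus at least for all small $w_1/w_2$. Let $\lambda_2$ be the left derivative of $\Theta^*$ with respect to $R_2$.

\begin{thm}\label{thm:two}
Let $K=2$ and $\epsilon_1,\epsilon_2\in(0,1)$, and assume (A1) and (A2). Then
\begin{equation}\label{eq:main}
\Theta_n=\Theta^*-\Gamma\sqrt{\frac{\ln n}{n}}+o\Big(\sqrt{\frac{\ln n}{n}}\Big),
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma=\min\Big\{w_1\sqrt{V_1(\theta_1)}+\lambda_2\,\E\big[\rho_2'(e_2)\sqrt{V_2(e_2)}\,\big]\Big\}>0
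\end{equation}
and the minimum is over all optimal nested allocations.
\end{thm}
\begin{IEEEproof}See Section~\ref{sec:ach2} for the direct part and Section~\ref{sec:conv2} for the converse.\end{IEEEproof}

The minimization in \eqref{eq:Gamma} is only needed when $\eta_1$ has an affine piece.

\begin{corollary}\label{cor}
Assume (A1), and let $\eta_1$ be strictly concave on $[0,\bar R_1]$. Then the optimal nested allocation is unique in law, and $(e_1,e_2)$ is a function of $\cI$. If moreover $\epsilon_1\le\epsilon_2$, then
\[
\Gamma=w_1\sqrt{V_1(\theta_1)}+w_2\sqrt{V_2\big(\eta_2(R_2/p_2)\big)} .
\]
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:alloc}.\end{IEEEproof}

\subsection{Any number of hops with equal thresholds}

Let $\epsilon_k=\epsilon$ and $p=1-\epsilon$. Put $r_k^*=R_k/p$, $e_k^*=\eta_k(r_k^*)$ and $s_k^*=e_1^*+\dots+e_k^*$. Let $\kappa_k$ and $g_k$ be given by Lemma~\ref{lem:hop}(c) at $e_k^*$, and define
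\[
h_k(y)=\sum_{j\le k}\E[g_j(Y_{j-1})\mid Y_0=y],\qquad \sigma_w^2=\Var\Big[\sum_kw_kh_k(Y_0)\Big].
\]

\begin{thm}\label{thm:K}
Let $K\ge1$, and assume $\epsilon_k=\epsilon\in(0,1)$ and $0<R_k<(1-\epsilon)\bar R_k$ for all $k$. Then
\begin{equation}\label{eq:third}
\Theta_n=\sum_{k=1}^Kw_k\Big(s_k^*-\sqrt{\frac{V_k(e_k^*)\ln n}{n}}\Big)+\frac{\varphi(\Phi^{-1}(\epsilon))}{1-\epsilon}\,\frac{\sigma_w}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}See Section~\ref{sec:achK} for the direct part and Section~\ref{sec:convK} for the converse.\end{IEEEproof}

Thus terminal $k$ collects the exponents of all $k$ hops, but the dispersion of the last one only. The first two terms of \eqref{eq:third} are linear in $w$, so with equal thresholds there is no tradeoff up to second order. The third term is linear only if the centered functions $h_k$ are nonnegative multiples of one function. In every other case, a tradeoff between the terminals appears at order $n^{-1/2}$.

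\begin{example}
Let $Y_0$ be a uniform bit and $W_k$ a binary symmetric channel with crossover probability $b_k\in(0,1/2)$. By the strict convexity in Mrs.\ Gerber's lemma \cite{WZ}, $\eta_k$ is strictly concave on $[0,\ln2]$, and an optimal $U$ has posteriors $(d,1-d)$ and $(1-d,d)$. With $c=d(1-b_k)+(1-d)b_k$ and the binary entropy function $h_b$, we get
\[
\rho_k(e)=\ln2-h_b(d),\qquad e=\ln2-h_b(c),\qquad V_k(e)=b_k(1-b_k)\ln^2\frac{1-c}{c}.
\]
By symmetry, $\sigma_w=0$. Take $b_1=0.1$, $b_2=0.2$, $R_1=R_2=0.5$ bit and $\epsilon=0.05$. With rounded coefficients, the optimal exponents in bits are $0.317-0.653\,\tau$ at the relay and $0.489-0.601\,\tau$ at the receiver, up to $o(n^{-1/2})$. At $n=10^4$ the relay's second-order term is about $0.020$ bit. For comparison, its entire first-order gain from variable-length coding is about $0.015$ bit.
\end{example}

\subsection{Structure of optimal allocations}

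Both parts of the proof of Theorem~\ref{thm:two} use a Lagrangian description of $\Theta^*$. Fix a supergradient $\lambda=(\lambda_1,\lambda_2)$ of $\Theta^*$ at $R=(R_1,R_2)$ whose second entry is the left derivative above. By (A1), both entries are positive. Define
\[
\psi(e)=\lambda_1\rho_1(e_1)+\lambda_2\rho_2(e_2),\qquad
\psi_\cI(\theta)=\min\Big\{\psi(e):\ e\in\mathbb R^2,\ \sum_{j\le k}e_j\ge\theta_k\ \ \forall k\in\cI\Big\}.
\]
The minimizers can be taken nonnegative. Each $\psi_\cI$ is convex, and it is finite on $\Omega=\{\theta:\theta_1\le I_1,\ \theta_2\le I_1+I_2\}$. Put
\[
(\pi_1,\pi_2)=\begin{cases}(\psi_{\{1\}},\ \psi_{\{1,2\}}-\psi_{\{1\}}),&p_1\ge p_2,\\ (\psi_{\{1,2\}}-\psi_{\{2\}},\ \psi_{\{2\}}),&p_1<p_2,\end{cases}
\qquad \Psi=p_1\pi_1+p_2\pi_2 .
\]
The coordinatewise maximum of two minimizers shows that $\psi_{\{1,2\}}\le\psi_{\{1\}}+\psi_{\{2\}}$. Hence
\begin{equation}\label{eq:pi}
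\pi_k\ge0,\qquad \psi_\cI\ge\sum_{k\in\cI}\pi_k\quad\text{for all }\cI .
\end{equation}
For $\theta\ge0$ in $\Omega$, the minimizers form a nested allocation for some rates $R'$ with $\lambda\cdot R'=\Psi(\theta)$. The supergradient inequality therefore gives
\begin{equation}\label{eq:lag}
w\cdot\theta-\Psi(\theta)\le\Theta^*-\lambda\cdot R .
\end{equation}

\begin{lemma}\label{lem:alloc}
Under (A1) and (A2), every optimal allocation has the following properties.
\begin{itemize}
\item[(a)] $w\cdot\theta=\Theta^*$, $\E\rho_k(e_k)=R_k$, and $\psi(e)=\psi_\cI(\theta)=\sum_{k\in\cI}\pi_k(\theta)$ a.s.
\item[(b)] $e_k<I_k$ a.s.\ and $\E\rho_k'(e_k)<\infty$. In particular, $\theta$ is interior to $\Omega$.
\item[(c)] It can be made nested without changing $\theta$ or the law of $(e_1,e_2)$.
\item[(d)] $\pi_2(\theta)>0$, and $\pi_1(\theta)>0$ unless $\theta_1=0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:alloc}.\end{IEEEproof}

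\section{Achievability Scheme}

As in \cite{HWS21}, the transmitter chooses among several subschemes according to $Y_0^n$ and announces its choice by a flag, which the relays forward. We replace the subschemes themselves by the following adaptive one.

\subsection{The adaptive subscheme}\label{sec:sub}

Fix nominal exponents $e_k\in[0,I_k)$, nonnegative targets $\tilde e_k=e_k+O(\tau)$ and a tolerance $\omega>0$. Put $T_k=n(\tilde e_1+\dots+\tilde e_k)$. Terminal $k$ will compute an integer score $\Sigma_k$ that tracks $T_k$, starting from $\Sigma_0=T_0=0$.

For hop $k$, let $U$ attain $(\rho(e_k),e_k,V(e_k))$; it is constant if $e_k=0$. Choose a small step $\gamma_0>0$ such that the slopes
\[
\rho^\pm=\pm\frac{\rho(e_k\pm\gamma_0)-\rho(e_k)}{\gamma_0}
\]
are within $\omega$ of $\rho'(e_k)$, and let $U^\pm$ attain the pairs $(\rho(e_k\pm\gamma_0),e_k\pm\gamma_0)$. The minus sign is used only if $e_k>0$. Take the three alphabets disjoint, and let $q_u$ be the posterior of the symbol $u$. Define
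\[
m(x)=\E[\imath(U;Y)\mid X=x],\qquad d(x)=\E[\imath(U;X)\mid X=x],
\]
and define $m^\pm,d^\pm$ from $U^\pm$ in the same way.

Terminal $k-1$ sends an abort flag if it received one, if $|\Sigma_{k-1}-T_{k-1}|>n^{3/5}$, or if the count of some symbol $x$ in $X^n$ differs from $nP_X(x)$ by more than $n^{3/5}$. Otherwise it computes the deficit and a mixing weight,
\begin{equation}\label{eq:deficit}
\Delta_k=T_k-\Sigma_{k-1}-\sum_tm(X_t),\qquad \xi=\frac{\Delta_k}{\sum_t(m^\pm-m)(X_t)},
\end{equation}
where $\pm$ is the sign of $\Delta_k$. In the \emph{idle} case, where $e_k=0$ and $\Delta_k<0$, it sets $\xi=0$. The denominator in \eqref{eq:deficit} is $\pm n\gamma_0+O(n^{3/5})$, so $0\le\xi=O(n^{-2/5})$.

The terminal forms the test channel $(1-\xi)P_{U|X}+\xi P_{U^\pm|X}$. It applies this channel to the type of $X^n$ and rounds each count up or down, keeping the $X$-marginal, to obtain a joint type $\hat P_{XU}$. By type covering \cite{CK}, there is a list of at most $\exp(nI(\hat P_{XU})+O(\ln n))$ sequences such that every sequence of type $\hat P_X$ has joint type $\hat P_{XU}$ with one of them. The terminal sends $\Sigma_{k-1}$, the joint type, and the index of such a sequence $u^n$. Terminal $k$ then computes
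\[
\Sigma_k=\Sigma_{k-1}+\Big\lfloor\sum_t\ell_{q_{u_t}}(Y_t)\Big\rfloor .
\]

When $e_k>0$, let $g_k$ be the function \eqref{eq:g} at $e_k$, and put
\begin{equation}\label{eq:G}
G_k=\sum_t\big(g_k(Y_{k-1,t})-\E g_k(Y_{k-1})\big).
\end{equation}

\begin{lemma}\label{lem:sub}
For every $k$, every real $z$ and every $\cD\in\cF_0$, the subscheme satisfies
\begin{align}
&Q[\text{no abort before terminal }k,\ \Sigma_k\ge z]\le\exp(-z),\label{eq:subII}\\
&P\big[\text{abort, or }\Sigma_k<T_k-n\tau\sqrt{V_k(e_k)}-a_n\big]\le\frac2{\sqrt n\ln n},\label{eq:subI}\\
&\E[\one_\cD L_k]\le nP(\cD)\big(\rho_k(\tilde e_k)+\omega|\tilde e_k-e_k|\big)+O(\sqrt n).\label{eq:subL}
\end{align}
If $e_j>0$ and $\tilde e_j=e_j+O(n^{-1/2})$ for all $j$, then, with $C$ independent of $\omega$,
\begin{equation}\label{eq:subL2}
\E[\one_\cD L_k]\le nP(\cD)\rho_k(\tilde e_k)-\rho_k'(e_k)\E[\one_\cD G_k]+C\omega\sqrt n+o(\sqrt n).
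\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:sub}.\end{IEEEproof}

\subsection{Direct part of Theorem~\ref{thm:two}}\label{sec:ach2}

Fix an optimal nested allocation $(\theta,\cI,e)$ and put $b=\E[\rho_2'(e_2)\sqrt{V_2(e_2)}]$, which is finite by Lemma~\ref{lem:alloc}(b). Apply Carath\'eodory's theorem, given each value of $\cI$, to the vector $\big(\rho_1(e_1),\rho_2(e_2),\rho_2'(e_2)\sqrt{V_2(e_2)}\big)$. We may then assume that $(\cI,e)$ takes finitely many values, say $J$, all with $e_k<I_k$.

Fix $\gamma\in(0,R_2)$. Let $(\theta',\cI,e')$ be an optimal nested allocation for the rates $(R_1,R_2-\gamma)$, with $e'$ a function of $\cI$. Define
\[
(\bar\theta,\bar e)=\Big(1-\gamma\tau-\frac{b\tau}{\gamma}\Big)(\theta,e)+\frac{b\tau}{\gamma}(\theta',e'),\qquad
\tilde e_1=\bar e_1,\qquad \tilde e_2=\bar e_2+\tau\sqrt{V_2(e_2)} .
\]
By convexity, $\E\rho_1(\bar e_1)\le(1-\gamma\tau)R_1$ and $\E\rho_2(\bar e_2)\le(1-\gamma\tau)R_2-b\tau$. Lemma~\ref{lem:hop}(a) then yields
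\begin{equation}\label{eq:slack}
\E\rho_k(\tilde e_k)\le(1-\gamma\tau)R_k+o(\tau),\qquad k=1,2 .
\end{equation}

To each value of $(\cI,e)$ with $\cI\ne\emptyset$, assign a subset of $\mathcal Y_0^n$ whose probability exceeds that of the value by $(3J+o(1))/(\sqrt n\ln n)$. These subsets can be chosen disjoint, because single sequences have exponentially small probability and $P[\cI=\emptyset]>0$. On each subset, run the subscheme with nominal exponents $e$ and targets $\tilde e$. On the remaining sequences, only a flag is sent and both terminals declare $1$. Terminal $k$ declares $0$ if and only if $k\in\cI$, it received no abort flag, and $\Sigma_k\ge z_k$, where
\[
z_1=n\bar\theta_1-n\tau\sqrt{V_1(\theta_1)}-a_n,\qquad z_2=n\bar\theta_2-a_n .
\]

Whenever $k\in\cI$, we have $z_k\le T_k-n\tau\sqrt{V_k(e_k)}-a_n$. For $k=2$, and for $k=1$ with $e_1=\theta_1$, this follows from the constraints of the two allocations. For $k=1$ with $e_1>\theta_1$, it holds for large $n$. So \eqref{eq:subI} gives $\alpha_{k,n}\le\epsilon_k$. By \eqref{eq:subL} and \eqref{eq:slack}, the rate constraints hold once $\omega$ is small enough. Finally, \eqref{eq:subII} gives $\beta_{k,n}\le J\exp(-z_k)$, and hence
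\[
\Theta_n\ge\Theta^*-\tau\Big(w_1\sqrt{V_1(\theta_1)}+b\,\frac{\Theta^*-\Theta^*(R_1,R_2-\gamma)}{\gamma}+\gamma\Theta^*\Big)-o(\tau).
\]
Letting $\gamma\downarrow0$ shows that $\limsup_n(\Theta^*-\Theta_n)/\tau$ is at most the infimum of the expression in \eqref{eq:Gamma}.

\subsection{Direct part of Theorem~\ref{thm:K}}\label{sec:achK}

Take the nominal exponents $e_k^*$ and put
\[
Z_n=\frac1{\sqrt n}\sum_kw_k\sum_{j\le k}\E[G_j\mid\cF_0].
\]
This is a centered and normalized i.i.d.\ sum with variance $\sigma_w^2$. For any event $\cD$, the expectation $\E[\one_\cD Z_n]$ is at most the integral of the quantile function of $Z_n$ over $[1-P(\cD),1]$. Equality holds if $\cD$ collects the largest values of $Z_n$. By the central limit theorem and uniform integrability, any events $\cD$ with $P(\cD)\to p$ therefore satisfy
\begin{equation}\label{eq:clt}
\E[\one_\cD Z_n]\le\sigma_w\varphi(\Phi^{-1}(\epsilon))+o(1),
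\end{equation}
with equality for events of the latter kind.

Let $\cD\subseteq\mathcal Y_0^n$ be such an event, of probability $p+(3+o(1))/(\sqrt n\ln n)$. Outside $\cD$, only a flag is sent and all terminals declare $1$. On $\cD$, run the subscheme with targets
\[
\tilde e_k=e_k^*+\frac1n\E[G_k\mid\cD]-\frac\gamma{\sqrt n},\qquad\gamma>0 .
\]
Terminal $k$ declares $0$ if it received no abort flag and $\Sigma_k\ge T_k-n\tau\sqrt{V_k(e_k^*)}-a_n$. By \eqref{eq:subI}, $\alpha_{k,n}\le\epsilon$. By \eqref{eq:subL2} and the differentiability of $\rho_k$,
\[
\E L_k\le nR_k-\big(\gamma p\rho_k'(e_k^*)-C\omega-o(1)\big)\sqrt n,
\]
which is at most $nR_k$ for small $\omega$. Now \eqref{eq:subII} and equality in \eqref{eq:clt} show that $\Theta_n$ is at least the right side of \eqref{eq:third} minus $\gamma\sum_kkw_k/\sqrt n$. Since $\gamma>0$ is arbitrary, the direct part follows.

\section{Converse Proofs}

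For each $n$, take a code attaining $\Theta_n$, and write $\theta_k=-\frac1n\ln\beta_{k,n}$. Both converses are derived from the next lemma. In it, $\cA_k$ is the event on which terminal $k$ has a non-negligible chance of declaring $0$, and $\cB_k$ is the part of $\cA_k$ on which its safety margin is too small.

\begin{lemma}\label{lem:conv}
For each $k$ there are a random variable $S_k$ with $\mu_k=\E[S_k\mid\cF_{k-1}]$, a random triple $(r_k,e_k,v_k)\in\cC_k$, and events $\cB_k\subseteq\cA_k$ in $\cF_{k-1}$, such that
\begin{gather}
\E(S_k-\mu_k)^2\le nB^2,\qquad \E|\mu_k-ne_k|=O(\sqrt n),\qquad \E r_k\le R_k+O(n^{-1/2}),\label{eq:c1}\\
P(\cA_k)\ge p_k+\delta P(\cB_k)-O(1/n).\label{eq:c2}
\end{gather}
There is a random variable $\zeta\ge0$ with $\E\zeta=o(\sqrt n)$ such that, on $\cA_k$,
\begin{equation}\label{eq:c3}
n\theta_k\le\sum_{j<k}S_j+\mu_k-(1-3\cdot\one_{\cB_k})\,n\tau\sqrt{v_k}+\zeta .
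\end{equation}
Moreover, for any $\kappa$ and $g$ given by Lemma~\ref{lem:hop}(c) for hop $k$,
\begin{equation}\label{eq:c4}
\E\Big(\mu_k-\sum_tg(Y_{k-1,t})\Big)^+\le\kappa nR_k+O(\ln n).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

Note that $\sqrt{v_k}\le B$. By \eqref{eq:c1} and \eqref{eq:c3}, there is $\zeta'\ge0$ with $\E\zeta'=O(n^{-1/2})$ such that, on $\cA_k$,
\begin{equation}\label{eq:c5}
\theta_k\le\sum_{j\le k}e_j-(1-3\cdot\one_{\cB_k})\,\tau\sqrt{v_k}+\zeta' .
\end{equation}
In particular, the $\theta_k$ are bounded in $n$.

\subsection{Converse to Theorem~\ref{thm:two}}\label{sec:conv2}

Put $\cI=\{k:\cA_k\text{ occurs}\}$. Pass to a subsequence along which $(\Theta^*-\Theta_n)/\tau$ tends to its lower limit, $\theta\to\theta^\circ$, and $(\cI,r,e,v)$ converges in law to some $(\cI^\circ,r^\circ,e^\circ,v^\circ)$. By Skorokhod's representation theorem, we may treat this convergence as almost sure when evaluating expectations of functions of $(\cI,r,e,v)$.

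Since $r_k\ge\rho_k(e_k)$, relations \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c5} show that $(\theta^\circ,\cI^\circ,e^\circ)$ is an allocation. It is optimal by the direct part. Lemma~\ref{lem:alloc}(a) gives $\E\rho_k(e_k^\circ)=R_k\ge\E r_k^\circ$. Hence, almost surely,
\begin{equation}\label{eq:vlim}
r_k^\circ=\rho_k(e_k^\circ)\qquad\text{and}\qquad v_k^\circ\ge V_k(e_k^\circ).
\end{equation}

Let $b_1=\sqrt{V_1(\theta_1^\circ)}$, and define
\[
\hat\theta=(\theta_1+\tau b_1,\ \theta_2),\qquad \hat e=(e_1,\ e_2-\tau\sqrt{v_2}).
\]
The amount by which $\hat e$ violates the constraints in $\psi_\cI(\hat\theta)$ is
\[
\chi=\one_{\cA_1}(\hat\theta_1-\hat e_1)^++\one_{\cA_2}(\hat\theta_2-\hat e_1-\hat e_2)^+ .
\]
By \eqref{eq:c5}, the second term is at most $\zeta'+3B\tau\one_{\cB_2}$. The first term vanishes outside $\mathcal J=\cA_1\cap\{e_1<\hat\theta_1\}$, and it is at most
\[
\zeta'+\tau\one_{\mathcal J}(b_1-\sqrt{v_1})^++3\tau\one_{\mathcal J\cap\cB_1}\sqrt{v_1}.
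\]
If $\mathcal J$ occurs for infinitely many $n$, then $1\in\cI^\circ$ and $e_1^\circ=\theta_1^\circ$. By \eqref{eq:vlim}, it follows that $\one_{\mathcal J}(b_1-\sqrt{v_1})^+\to0$ a.s. If $\theta_1^\circ=0$, Lemma~\ref{lem:hop}(b) also gives $\one_{\mathcal J}\sqrt{v_1}\to0$ a.s. Bounded convergence and Lemma~\ref{lem:alloc}(d) now yield
\begin{equation}\label{eq:chi}
\E\chi\le3B\tau\sum_{k:\,\pi_k(\theta^\circ)>0}P(\cB_k)+o(\tau).
\end{equation}

The point $\theta^\circ$ is interior to $\Omega$. Near it, the functions $\pi_k$ are continuous and the subgradients of the $\psi_\cI$ are bounded. Therefore $\psi(\hat e)\ge\psi_\cI(\hat\theta)-C\chi$, and \eqref{eq:pi} and \eqref{eq:c2} give
\begin{align}
\E\psi(\hat e)&\ge\Psi(\hat\theta)+\delta\sum_k\pi_k(\hat\theta)P(\cB_k)-C\,\E\chi-O(1/n)\nonumber\\
&\ge\Psi(\hat\theta)-o(\tau).\label{eq:absorb}
\end{align}
The last step uses \eqref{eq:chi} and $\delta/\tau\to\infty$. It expresses that a small margin wastes more, through the type-I error, than it saves in rate.

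Next, by Lemma~\ref{lem:hop}(a), Lemma~\ref{lem:alloc}(b), \eqref{eq:vlim} and Fatou's lemma,
\[
\liminf_n\frac{\E[\rho_2(e_2)-\rho_2(\hat e_2)]}{\tau}\ge b_2:=\E\big[\rho_2'(e_2^\circ)\sqrt{V_2(e_2^\circ)}\,\big].
\]
On $\{e_2^\circ=0\}$ we only used that the integrand is nonnegative and $V_2(0)=0$. Combining this bound with \eqref{eq:c1}, \eqref{eq:absorb} and \eqref{eq:lag},
\begin{align*}
\lambda\cdot R&\ge\E\psi(e)-O(n^{-1/2})\\
&\ge\Psi(\hat\theta)+\tau\lambda_2b_2-o(\tau)\\
&\ge\lambda\cdot R+\Theta_n-\Theta^*+\tau(w_1b_1+\lambda_2b_2)-o(\tau).
\end{align*}
Thus $\liminf_n(\Theta^*-\Theta_n)/\tau\ge w_1b_1+\lambda_2b_2$. By Lemma~\ref{lem:alloc}(c), the right side is the value of the expression in \eqref{eq:Gamma} at an optimal nested allocation. Together with the direct part, this proves \eqref{eq:main} and shows that the minimum is attained. It is positive by Lemma~\ref{lem:hop}(b), because $\E\rho_2(e_2^\circ)=R_2>0$.

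\subsection{Converse to Theorem~\ref{thm:K}}\label{sec:convK}

We first show that all the events $\cA_k$ nearly coincide. By concavity of $\eta_k$,
\begin{equation}\label{eq:tan}
e_k\le\eta_k(r_k)\le e_k^*+\kappa_k(r_k-r_k^*).
\end{equation}
Integrate \eqref{eq:c5} over $\cA_k$ and use \eqref{eq:tan}, \eqref{eq:c1} and \eqref{eq:c2}. This gives $\theta_k\le s_k^*+O(\tau)$ for every $k$. The weights are positive and $\Theta_n\ge\sum_kw_ks_k^*-O(\tau)$ by the direct part, so in fact $\theta_k=s_k^*+O(\tau)$.

We claim that, for every $k$,
\begin{equation}\label{eq:stab}
|P(\cA_k)-p|+P(\cA_k\triangle\cA_1)+\E|r_k-r_k^*\one_{\cA_k}|+\E|e_k-e_k^*\one_{\cA_k}|=O(\tau).
\end{equation}
Write $\gtrsim$ for an inequality that holds up to a nonnegative random variable of mean $O(\tau)$, and put $s_0^*=0$. Suppose \eqref{eq:stab} holds for all indices below $k$. Then \eqref{eq:c5} gives
\[
e_k\one_{\cA_k}\gtrsim e_k^*\one_{\cA_k}+s_{k-1}^*\one_{\cA_k\setminus\cA_1}.
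\]
Using \eqref{eq:tan} on $\cA_k$ and $r_k\ge0$ elsewhere, we obtain
\[
r_k\gtrsim r_k^*\one_{\cA_k}+\kappa_k^{-1}s_{k-1}^*\one_{\cA_k\setminus\cA_1}.
\]
On the other hand, $\E r_k\le pr_k^*+O(\tau)$ and $P(\cA_k)\ge p-O(1/n)$. Hence $P(\cA_k)=p+O(\tau)$, and $P(\cA_k\setminus\cA_1)$ and $\E|r_k-r_k^*\one_{\cA_k}|$ are both $O(\tau)$. Since $\eta_k$ is $1$-Lipschitz and $\eta_k(0)=0$, we also have $e_k^*\one_{\cA_k}\gtrsim\eta_k(r_k)\ge e_k$. This proves \eqref{eq:stab} by induction.

Now fix $k$, put $\tilde p=P(\cA_k)$, and integrate \eqref{eq:c3} over $\cA_k$. Let $j\le k$ and let $G_j$ be as in \eqref{eq:G}. Since $\cA_1\in\cF_0$, we have $\E[\one_{\cA_1}(S_j-\mu_j)]=0$. By \eqref{eq:stab} and the Cauchy--Schwarz inequality,
\[
\E[\one_{\cA_k}(S_j-\mu_j)]=o(\sqrt n),\qquad \E[\one_{\cA_k}G_j]=\E[\one_{\cA_1}G_j]+o(\sqrt n).
\]
Since $\E g_j(Y_{j-1})=e_j^*-\kappa_jr_j^*$, the bound \eqref{eq:c4} yields
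\[
\E[\one_{\cA_k}\mu_j]\le n\tilde p\,e_j^*-n(\tilde p-p)\kappa_jr_j^*+\E[\one_{\cA_1}G_j]+o(\sqrt n).
\]
Lemma~\ref{lem:hop}(d), \eqref{eq:stab} and Jensen's inequality give $\E[\one_{\cA_k}\sqrt{v_k}]\ge\tilde p\sqrt{V_k(e_k^*)}-O(\tau^a)$. As $n\tau^{1+a}=o(\sqrt n)$, we arrive at
\begin{align*}
n\tilde p\,\theta_k\le{}&n\tilde p\big(s_k^*-\tau\sqrt{V_k(e_k^*)}\big)+\sum_{j\le k}\E[\one_{\cA_1}G_j]+o(\sqrt n)\\
&+\Big[3Bn\tau P(\cB_k)-n(\tilde p-p)\sum_{j\le k}\kappa_jr_j^*\Big].
\end{align*}
By \eqref{eq:c2} and $\delta/\tau\to\infty$, the bracket is at most $O(1)$. Divide by $n\tilde p$, where $\tilde p=p+O(\tau)$, and sum over $k$ with the weights $w_k$:
\[
\Theta_n\le\sum_kw_k\big(s_k^*-\tau\sqrt{V_k(e_k^*)}\big)+\frac{\E[\one_{\cA_1}Z_n]}{p\sqrt n}+o(n^{-1/2}).
\]
Inequality \eqref{eq:clt} completes the proof.

\appendices

\section{Analysis of the Subscheme in Section~\ref{sec:sub}}\label{app:sub}

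Here and in Appendix~\ref{app:conv} we use two classical bounds. Let $Z$ be a sum of independent centered variables, each bounded by $2B$ in absolute value, with total variance $\nu$. The inequalities of Bernstein and Berry--Esseen give, for $x>0$ and real $z$,
\begin{equation}\label{eq:classic}
P[Z\ge\sqrt{2\nu x}+2Bx]\le\exp(-x),\qquad |P[Z\le z\sqrt\nu]-\Phi(z)|\le\frac{2B}{\sqrt\nu},
\end{equation}
the second when $\nu>0$.

Under $Q$, the sequence $Y_k^n$ is independent of $\cF_{k-1}$, and $\sum_yP_Y(y)\exp(\ell_q(y))=1$ for every $q$. By induction on $k$, the $Q$-mean of $\exp(\Sigma_k)\one\{\text{no abort before }k\}$ is at most $1$. Markov's inequality gives \eqref{eq:subII}.

We now work under $P$. For the analysis, set $\Sigma_k=T_k$ if terminal $k$ receives an abort flag. Suppose hop $k$ is neither aborted nor idle. Given $\cF_{k-1}$, the sum $\sum_t\ell_{q_{u_t}}(Y_t)$ has independent terms. Rounding the joint type changes its mean and variance by $O(1)$. By \eqref{eq:deficit}, its mean is thus $T_k-\Sigma_{k-1}+O(1)$, and its variance is $\nu=nV(e_k)+O(n^{3/5})$. If the hop is idle, then $\Sigma_k=\Sigma_{k-1}$ and
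\[
0<\Sigma_k-T_k\le\Sigma_{k-1}-T_{k-1}.
\]
By induction and Hoeffding's inequality, an abort occurs with probability at most $\exp(-cn^{1/5})$ for some $c>0$, and $\E|\Sigma_k-T_k|\le kB\sqrt n+O(1)$. For $x=\frac12\ln n+\ln\ln n$ we have $\sqrt{2\nu x}+2Bx\le n\tau\sqrt{V(e_k)}+o(a_n)$. So \eqref{eq:subI} follows from \eqref{eq:classic}.

It remains to bound the length. The score and the joint type take $O(\ln n)$ nats. Rounding changes $nI(\hat P_{XU})$ by $O(\ln n)$. Before rounding, this quantity is at most the sum over $t$ of the divergence between the test channel at $X_t$ and any fixed output law. We choose $(1-\xi)P_U+\xi P_{U^\pm}$ as that law. If the hop is neither aborted nor idle, this gives
\begin{align}
L_k&\le\sum_td(X_t)+\xi\sum_t(d^\pm-d)(X_t)+O(\ln n)\nonumber\\
&\le\sum_td(X_t)+\rho'(e_k)\Delta_k+\omega|\Delta_k|+O(n^{1/5}),\label{eq:len}
\end{align}
because the second sum, multiplied by $\xi$, equals $\rho^\pm\Delta_k+O(n^{1/5})$. In the other cases $L_k=O(\ln n)$. Write
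\[
\Delta_k=n(\tilde e_k-e_k)+(T_{k-1}-\Sigma_{k-1})+\Big(ne_k-\sum_tm(X_t)\Big).
\]
The last two terms have mean absolute value at most $C\sqrt n$, with $C$ independent of $\omega$. Also $\E|\sum_td(X_t)-n\rho(e_k)|=O(\sqrt n)$, and $\rho(e_k)+\rho'(e_k)(\tilde e_k-e_k)\le\rho(\tilde e_k)$ by convexity. This proves \eqref{eq:subL}.

If all $e_j>0$, no hop is idle, and so $\E[T_{k-1}-\Sigma_{k-1}\mid\cF_0]=O(1)$. Since $g_k=m-d/\rho'(e_k)$,
\[
\sum_td(X_t)+\rho'(e_k)\Big(ne_k-\sum_tm(X_t)\Big)=n\rho(e_k)-\rho'(e_k)G_k .
\]
Integrating \eqref{eq:len} over $\cD$ proves \eqref{eq:subL2}; aborts contribute only $o(1)$.

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

For hop $k$, write $\M=\M_k$ and define
\[
q_t=P_{X_t|\M,X^{t-1}},\qquad S_k=\sum_{t=1}^n\ell_{q_t}(Y_t).
\]
The random pmfs $q_t$ are $\cF_{k-1}$-measurable. Given $\cF_{k-1}$, the variable $S_k$ is therefore a sum of independent terms, with mean and variance
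\[
\mu_k=\sum_tW\ell_{q_t}(X_t),\qquad \nu_k=\sum_t\Var_{W(\cdot|X_t)}[\ell_{q_t}]\le nB^2 .
\]
The conditioning on $(\M,X^{t-1})$ is the classical one of \cite{AC}. A backward summation with this variable was recently used in a first-order converse in \cite{WuW}.

\emph{Step 1: The sums $S_k$ dominate the log-likelihood ratio.}
Put $\Lambda_0=0$ and
\[
\Lambda_k=\ln\frac{P(\M_k,Y_k^n)}{Q(\M_k,Y_k^n)}=\ln\frac{P(\M_k)}{Q(\M_k)}+\ln\frac{P(Y_k^n|\M_k)}{P(Y_k^n)}.
\]
The following three identities hold:
\begin{align}
\E\big[\one\{\hat\cH_k=0\}\exp(n\theta_k-\Lambda_k)\big]&=1,\label{eq:i1}\\
\E\Big[\frac{P(\M_k)}{Q(\M_k)}\exp(-\Lambda_{k-1})\Big]&=1,\label{eq:i2}\\
\E\Big[\frac{P(Y_k^n|\M_k)}{P(Y_k^n)}\exp(-S_k)\Big]&=1.\label{eq:i3}
\end{align}
The first two follow by changing the measure to $Q$, since $\M_k$ is a function of $(\M_{k-1},Y_{k-1}^n)$. For the third, note that $P(x^n,y^n|\M)=\prod_tq_t(x_t)W(y_t|x_t)$. Given $\M$, the expectation in \eqref{eq:i3} thus equals
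\[
\sum_{y^n}P(y^n|\M)\sum_{x^n}\prod_t\frac{q_t(x_t)W(y_t|x_t)}{q_tW(y_t)} .
\]
As $q_t$ depends only on $(\M,x^{t-1})$, summing over $x_n,x_{n-1},\dots,x_1$ in this order shows that the inner sum is $1$.

By Markov's inequality, each variable inside \eqref{eq:i1}--\eqref{eq:i3} exceeds $n$ with probability at most $1/n$. We use \eqref{eq:i1} for hop $k$, \eqref{eq:i2} for hops $2,\dots,k$ and \eqref{eq:i3} for hops $1,\dots,k$, noting that $P(\M_1)=Q(\M_1)$. The result is
\begin{equation}\label{eq:spec}
P\big[\hat\cH_k=0,\ S_1+\dots+S_k<n\theta_k-2k\ln n\big]\le\frac{2k}n .
\end{equation}

\emph{Step 2: The events.}
Define the $\cF_{k-1}$-measurable margin $u_k=\sum_{j<k}S_j+\mu_k-n\theta_k+2k\ln n$, and let
\[
\cA_k=\{u_k>-2\sqrt{\nu_k\ln n}-2B\ln n\},\qquad \cB_k=\cA_k\cap\{u_k<\sqrt{\nu_k\ln n}-a_n\}.
\]
By \eqref{eq:spec}, $p_k\le P[S_k-\mu_k\ge-u_k]+2k/n$. Outside $\cA_k$, the conditional probability of $\{S_k-\mu_k\ge-u_k\}$ given $\cF_{k-1}$ is at most $1/n$, by \eqref{eq:classic}.

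On $\cB_k$, the two defining inequalities force $4\sqrt{\nu_k\ln n}\ge a_n$. Since $\nu_k\le nB^2$, we also have $u_k<z\sqrt{\nu_k}$ there, where $z=\sqrt{\ln n}-(\ln n)^{-1/4}/B$. By \eqref{eq:classic}, on $\cB_k$,
\[
P[S_k-\mu_k<-u_k\mid\cF_{k-1}]\ge\Phi(-z)-\frac{8B(\ln n)^{3/4}}{\sqrt n}\ge\delta .
\]
The last inequality holds because
\[
\Phi(-z)\ge\frac{\varphi(z)}{2z}\ge\frac{\exp\big((\ln n)^{1/4}/B\big)}{C\sqrt{n\ln n}},
\]
and the numerator grows faster than every power of $\ln n$. This proves \eqref{eq:c2}. The definitions also give, on $\cA_k$,
\begin{equation}\label{eq:c3nu}
n\theta_k\le\sum_{j<k}S_j+\mu_k-(1-3\cdot\one_{\cB_k})\sqrt{\nu_k\ln n}+2a_n .
\end{equation}

\emph{Step 3: The triples.}
Let $\bar q=\frac1n\sum_tq_t$ and $(\bar r,\bar e,\bar v)=\frac1n\sum_tf(q_t)$. Given $(\M,X^{t-1})$, the symbol $X_t$ has law $q_t$. Hence
\[
\mu_k-n\bar e,\qquad \nu_k-n\bar v,\qquad \sum_t\big(\one\{X_t=x\}-q_t(x)\big)
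\]
are sums of bounded martingale differences, and each has mean absolute value $O(\sqrt n)$. As $X^n$ is i.i.d., it follows that $\E\|\bar q-P_X\|_1=O(n^{-1/2})$. Furthermore,
\begin{equation}\label{eq:ent}
n\E\bar r=I(\M;X^n)\le H(\M)\le\E L_k+H(\mathrm{len}(\M))\le nR_k+O(\ln n),
\end{equation}
because the geometric law maximizes the entropy of a nonnegative integer with given mean.

Put $\xi=1-\min_xP_X(x)/\bar q(x)$, so that $0\le\xi\le C\|\bar q-P_X\|_1$. Then $P_X=(1-\xi)\bar q+\xi\tilde q$ for some pmf $\tilde q$. Therefore
\[
(r_k,e_k,v_k):=(1-\xi)(\bar r,\bar e,\bar v)+\xi f(\tilde q)
\]
lies in $\cC_k$. Since $f$ is bounded, this triple is within $O(n^{-1/2})$ of $(\bar r,\bar e,\bar v)$ in mean, which proves \eqref{eq:c1}. Also,
\[
\E|\sqrt{\nu_k}-\sqrt{nv_k}|\le\big(\E|\nu_k-nv_k|\big)^{1/2}=O(n^{1/4}),
\]
so \eqref{eq:c3nu} implies \eqref{eq:c3}.

\emph{Step 4: Proof of \eqref{eq:c4}.}
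Let
\[
Z=\sum_t\Big(\frac{W\ell_{q_t}(X_t)-g(X_t)}{\kappa}-\ln\frac{q_t(X_t)}{P_X(X_t)}\Big).
\]
Applying \eqref{eq:dual} given $(\M,X^{t-1})$, for $t=n,\dots,1$, yields $\E\exp(Z)\le1$. Moreover,
\[
\sum_t\ln\frac{q_t(X_t)}{P_X(X_t)}=\ln\frac{P(\M|X^n)}{P(\M)}\le\ln\frac1{P(\M)} .
\]
Thus $\kappa^{-1}(\mu_k-\sum_tg(X_t))^+\le\exp(Z)+\ln(1/P(\M))$. Taking expectations and using \eqref{eq:ent} finishes the proof.

\section{Proof of Lemma~\ref{lem:hop}}\label{app:hop}

For $\kappa>0$, let $F_\kappa(q)=D(qW\|P_Y)-\kappa D(q\|P_X)$. Its upper concave envelope at $P_X$ equals $\max_r(\eta(r)-\kappa r)$. Since $P_X$ is interior to the simplex, there is a vector $g$ such that
\begin{equation}\label{eq:supp}
F_\kappa(q)\le\langle q,g\rangle\quad\text{for all }q,\qquad \langle P_X,g\rangle=\max_r(\eta(r)-\kappa r).
\end{equation}
Call $q$ a contact point if equality holds in the first relation. If $U$ maximizes $I(U;Y)-\kappa I(U;X)$, all its posteriors are contact points.

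Contact points have full support. Indeed, $D(qW\|P_Y)$ is Lipschitz on the simplex because $W$ is positive. Moving mass $\xi$ to a symbol of probability zero would therefore increase $F_\kappa(q)-\langle q,g\rangle$ by $\kappa\xi\ln(1/\xi)-O(\xi)$. Stationarity at a contact point now gives
\begin{equation}\label{eq:stat}
g(x)=W\ell_q(x)-\kappa\ln\frac{q(x)}{P_X(x)}\qquad\text{for all }x .
\end{equation}
The Lagrange constant is zero, as one sees by averaging over $q$.

(a) Suppose $\eta$ has two distinct positive supergradients at some $r>0$. A variable $U$ attaining $\eta(r)$ has $I(U;X)=r$ and is a maximizer for both slopes. Subtracting the two versions of \eqref{eq:stat} shows that its posterior does not depend on $u$. Then $r=0$, a contradiction. The supergradients at $r$ form an interval in $[0,\infty)$, so this interval is a point. Hence the concave function $\eta$ is continuously differentiable on $(0,\infty)$, and $\eta'(\bar R)=0$. Together with $\eta(r)\le r$, this gives (a).

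(b) If $e=0$, then $\ell_q=0$ for every posterior $q$, so $v=0$. If $v=0$, positivity of $W$ makes each $\ell_q$ constant. It is then zero, because $qW$ and $P_Y$ are both pmfs, and so $e=0$.

(c) Averaging \eqref{eq:stat} over $U$ given $X=x$ identifies the vector in \eqref{eq:supp} with \eqref{eq:g}. Inequality \eqref{eq:dual} is the usual dual form of \eqref{eq:supp}, as in \cite{LHV}. By the Gibbs variational formula, $\kappa$ times the logarithm of its left side equals
\[
\max_{q'}\big\{\langle q',W\ell_q-g\rangle-\kappa D(q'\|P_X)\big\}.
\]
Since $\langle q',W\ell_q\rangle\le D(q'W\|P_Y)$, this is at most $0$ by \eqref{eq:supp}.

(d) We use the \L{}ojasiewicz inequality \cite[Theorem~6.4]{BM}: if $A_1,A_2$ are continuous subanalytic functions on a compact subanalytic set and $A_1^{-1}(0)\subseteq A_2^{-1}(0)$, then $|A_2|\le C|A_1|^a$ for some $C,a>0$. We may take $a\le1$.

The gap $\langle q,g\rangle-F_\kappa(q)$ is continuous, and it is positive on the boundary of the simplex. So there is $c>0$ such that $\mathcal Q=\{q:\min_xq(x)\ge c\}$ contains $P_X$ and the gap is at least $c$ outside $\mathcal Q$. Let $\tilde\cC$ be the convex hull of $\{(q,f(q)):q\in\mathcal Q\}$. The map $f$ is real-analytic near $\mathcal Q$. By Carath\'eodory's theorem, $\tilde\cC$ is the image of a compact polytope under a real-analytic map, and so it is compact and subanalytic. For $(\bar q,r,e,v)\in\tilde\cC$, put
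\[
A_1=\|\bar q-P_X\|_1+|r-r^*|+|e-e^*|,\qquad A_2=(V(e^*)-v)^+ .
\]
By the definition of $V$, $A_1=0$ implies $A_2=0$. Hence $A_2\le CA_1^a$ on $\tilde\cC$.

Now let $(r,e,v)=\E f(q)\in\cC$ and $\xi=|r-r^*|+|e-e^*|$. The mean gap of $q$ is $(e^*-\kappa r^*)-(e-\kappa r)\le\xi$, so $q\notin\mathcal Q$ with probability at most $\xi/c$. Replacing $q$ by $P_X$ on this event produces a point of $\tilde\cC$ within $C\xi$ of $(P_X,r,e,v)$. Therefore $V(e^*)-v\le C\xi^a$. As $V(e^*)>0$, (d) follows.

\section{Proofs of Lemma~\ref{lem:alloc} and Corollary~\ref{cor}}\label{app:alloc}

(a) By \eqref{eq:pi} and \eqref{eq:lag}, every allocation satisfies
\begin{equation}\label{eq:chain}
\lambda\cdot R\ge\E\psi(e)\ge\E\psi_\cI(\theta)\ge\sum_k\pi_k(\theta)P[k\in\cI]\ge\Psi(\theta)\ge\lambda\cdot R+w\cdot\theta-\Theta^* .
\end{equation}
For an optimal allocation, all these inequalities are equalities. This proves (a), and shows that $\theta$ attains equality in \eqref{eq:lag}. Since $e$ minimizes $\psi$ under the constraints in $\cI$, we also get
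\begin{equation}\label{eq:e2}
e_2=(\theta_2-e_1)^+\one\{2\in\cI\}\quad\text{a.s.}
\end{equation}
The event $\{e_2>0\}$ has positive probability, because $R_2>0$. In particular, $\theta_2>0$.

(b) Apply \eqref{eq:chain} to the allocation $((1-\xi)\theta,\cI,(1-\xi)e)$. This gives $\E[\psi(e)-\psi((1-\xi)e)]\le\xi\Theta^*$. Divide by $\xi$ and let $\xi\downarrow0$. By Fatou's lemma, $\E[e_k\rho_k'(e_k)]<\infty$, where $\rho_k'(I_k)=\infty$. This proves (b).

(c) We first show that $\pi_2>0$. Otherwise (a) would give $\psi(e)=\pi_1\one\{1\in\cI\}\le\lambda_1\rho_1(e_1)$ a.s., since $\pi_1\le\psi_{\{1\}}$. This is impossible on $\{e_2>0\}$. Equality in \eqref{eq:chain} now gives $P[2\in\cI]=p_2$. If $\theta_1=0$, the constraint for terminal $1$ is void, and we may redraw the event $\{1\in\cI\}$ to make the allocation nested.

Let $\theta_1>0$. Then $\psi_{\{1,2\}}<\psi_{\{1\}}+\psi_{\{2\}}$. To see this, take a nonnegative minimizer $(x,y)$ for $\psi_{\{2\}}$, and use the point $(\max\{x,\theta_1\},y)$ if $x>0$, or $(\theta_1,y-\theta_1)$ if $x=0$. There are two cases.
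\begin{itemize}
\item If $p_1\ge p_2$, then $\psi_{\{2\}}>\pi_2$, so $P[\cI=\{2\}]=0$ by (a). Also $\pi_1=\psi_{\{1\}}>0$, so $P[1\in\cI]=p_1$. The allocation is nested.
\item If $p_1<p_2$, then $\psi_{\{1\}}>\pi_1$, so $P[\cI=\{1\}]=0$. Removing $1$ from $\cI$ on an event of probability $P[1\in\cI]-p_1$ makes the allocation nested.
\end{itemize}

(d) It remains to exclude $\pi_1=0$ when $p_1<p_2$ and $\theta_1>0$. Suppose this occurs, and consider the convex function
\[
F(x)=\lambda_1\rho_1(x)+\lambda_2\rho_2(\theta_2-x).
\]
We have $\psi_{\{2\}}(\theta)=\min F$ and $\psi_{\{1,2\}}(x',\theta_2)=\min_{x\ge x'}F(x)$. Since $\theta$ attains equality in \eqref{eq:lag} and $\pi_1=0$,
\[
\min_{x\ge\theta_1}F(x)=\min F,\qquad \min_{x\ge\theta_1+\xi}F(x)\ge\min F+\frac{w_1\xi}{p_1}\quad\text{for small }\xi>0 .
\]
So $\theta_1$ minimizes $F$, and the right derivative of $F$ at $\theta_1$ is positive. Thus $F$ is not differentiable at $\theta_1\in(0,I_1)$. By Lemma~\ref{lem:hop}(a), $\theta_2-\theta_1$ is $0$ or $I_2$. In the second case the right derivative would be $-\infty$. Hence $\theta_1=\theta_2$.

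On $\{e_2>0\}$, (a) and \eqref{eq:e2} give $e_1<\theta_1$ and $F(e_1)=\pi_2=\min F$. So $F$ is constant on $[e_1,\theta_1]$, and both $\rho_1$ and $\rho_2$ have an affine piece. By (c), $\theta$ maximizes $w\cdot\theta$ over $\mathcal E^*$. This contradicts (A2).

\emph{Proof of Corollary~\ref{cor}.} Assumption (A2) holds. Couple two optimal nested allocations so that they share $\cI$ and are conditionally independent given $\cI$. Their average is again optimal, so by (a) all three satisfy $\E\rho_1(e_1)=R_1$. By strict convexity of $\rho_1$, the two variables $e_1$ agree a.s. Hence $e_1$ is one and the same function of $\cI$ in all optimal nested allocations. Then \eqref{eq:e2} and $\E\rho_2(e_2)=R_2$ determine $\theta_2$ and $e_2$, and $w\cdot\theta=\Theta^*$ determines $\theta_1$.

If $\epsilon_1\le\epsilon_2$, the second link is used only on $\{\cI=\{1,2\}\}$, where $e_2=\eta_2(R_2/p_2)$. Moreover, $\Theta^*-w_2\eta_2(R_2/p_2)$ does not depend on $R_2$. So $\lambda_2p_2\rho_2'(e_2)=w_2$, and \eqref{eq:Gamma} takes the stated form.

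\end{document}
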